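# A Square-Root Barrier Between Skill Diversity and Goal-Reaching

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information skill learning (MISL) pretrains diverse skills in the hope that they will later reach goals. Recent work matches MISL objectives to formulations of goal-conditioned reinforcement learning (GCRL), but does not ask whether *maximizing* the matched objective yields skills that are nearly as good as the best available ones. We settle this question. The *price* of an objective is the worst-case ratio between the goal-reaching performance of the best $n$ skills and that of $n$ skills maximizing the objective. We prove that the matched Shannon objectives have price $\Theta(n/\log n)$, where arbitrary skills already guarantee $n$. No other state-based behavioral variable, fixed or learned, improves this rate. More generally, every objective that averages a convex divergence between each skill and the skill mixture has price $\Omega(\sqrt n)$. We give a formula for the price of every $f$-information, up to absolute constants, and show that the quadratic ($\chi^2$) objective attains the barrier. Finally, in every deterministic environment the quadratic objective is optimal up to logarithmic factors for all three standard GCRL formulations, whereas the Shannon objective can lose a factor $n^{1-o(1)}$ on a tree.

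## 1 Introduction

An agent that does not yet know its goals can prepare by learning a library of skills. MISL builds this library by making the skill easy to infer from behavior [2, 3, 4]. When a goal arrives, the agent runs the skill that serves it best.

Modirshanechi, Eysenbach, Dayan and Schulz [1] recently gave this practice a theoretical basis. They distinguish three GCRL formulations, pair each with a behavioral variable, and bound the resulting mutual information (MI) in terms of goal-reaching performance. They recommend pretraining with the objective that matches the downstream formulation. Their bounds, however, compare two numbers attached to one policy. Pretraining *chooses* among policies, and the bounds leave room for it to choose badly. *Are the skills that maximize the matched objective nearly the best skills for goal-reaching? If they are not, can another behavioral variable or another divergence repair the objective?*

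We show that the answer to both questions is no in general. In deterministic environments, there is a simple repair.

**Contribution 1. Skill-averaged objectives face a square-root barrier** (Theorem 4.1). Every objective that averages a convex divergence between skills and their mixture loses a factor $\Omega(\sqrt n)$ in some environment. Shannon objectives lose $\Omega(n/\log n)$, whatever function of the states they observe. All three formulations coincide in these environments, so the loss is not due to a mismatch.

**Contribution 2. The price of every $f$-information has a closed form** (Theorem 5.1). The formula is accurate up to absolute constants. It shows that both rates above are tight.

**Contribution 3. The quadratic objective is near-optimal in all deterministic environments** (Theorem 6.1, Proposition 6.2). It rewards the posterior probability of the skill in place of its logarithm. With the logarithm, the loss can remain $n^{1-o(1)}$.

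## 2 Related work

**Links between MISL and goal-reaching.** Choi et al. [5] interpret GCRL as a variational form of MISL. The closest work to ours is [1], whose Theorem 6.1 bounds MI on both sides in terms of performance for two of the three formulations. We adopt its setting and study maximizers.

**Failures of diversity objectives.** MISL need not learn an optimal skill for every reward [6], and it can cover the state space poorly [7]. Poor coverage has motivated Wasserstein alternatives [8]. Recent examples separate maximizers of information objectives from goal revelation [9] and from informative exploration [10]. We are not aware of an earlier lower bound on goal-reaching that covers all divergences and behavioral variables, or of matching approximation guarantees.

**Information and classification accuracy.** Several ingredients are classical. For normalized values, the logarithm of our performance measure is maximal leakage [11], or Sibson information of infinite order [12]. Barman and Fawzi [13] maximize this measure over channel codes. The upper bound in Theorem 5.1 uses an $f$-divergence version of Fano's argument, as in [14]. Comparisons between quadratic scores and Bayes accuracy go back to [15]. Li et al. [16] proposed a linear discriminator reward to reduce reward noise. Our contributions are the lower bounds for maximizers and the deterministic guarantees.

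## 3 Notation and preliminaries

The environment has a finite state space $\mathcal S$ of size $N$, finite action sets, and a start state $s_0$. Policies may be randomized and non-stationary. Logarithms are natural unless a base is shown.

**Goal-conditioned values.** Let $T_g=\min\{t\ge1:S_t=g\}$. Following [1], the value $J(g,\pi)$ of policy $\pi$ for goal $g\in\mathcal S$ is one of the following:

- Persistent goal, $\mathrm{Pe}(\gamma)$: $\;(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\Pr(S_t=g)$.
- Exact timing, $\mathrm{ET}(K)$: $\;\Pr(S_K=g)$.
- Opportunity window, $\mathrm{OW}(K,\gamma)$: $\;\mathbb E[\gamma^{T_g-1}\mathbf 1_{T_g\le K}]$.

For Pe and ET, $J(\cdot,\pi)$ is the distribution of the *matched* behavioral variable: the state at a geometric time, or the state at time $K$.

**Libraries and their price.** A library consists of $n\ge2$ skills $\pi_1,\dots,\pi_n$. Write $v_z(g)=J(g,\pi_z)$. With uniform goals and the best goal-to-skill map, its test-time performance is $L/N$, where

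$$L=\sum_{g}\max_z v_z(g).$$

Let $L^*$ be the largest value of $L$ over libraries of $n$ skills. The **price** of an objective is the supremum of $L^*/L$ over environments and over libraries that maximize the objective. For Pe and ET we have $1\le L\le n$, so every objective has price at most $n$.

**Skill-averaged objectives.** Let $P_z$ be the law of the state sequence under skill $z$, and let $\bar P=\frac1n\sum_zP_z$. A *divergence* is a jointly convex function $D$ of two such laws, with values in $[0,\infty]$ and with $D(P,P)=0$. A **skill-averaged objective** is a finite-valued objective of the form

$$\Phi=\sup_{D\in\mathcal D}\ \frac1n\sum_{z=1}^n D(P_z,\bar P).\tag{1}$$

The family $\mathcal D$ may depend on $\mathcal S$, on $n$, and on the formulation. It may not depend on the transition probabilities.

A behavioral variable $S'$ is the output of a channel $W$ applied to the state sequence. The divergence $D(P,P')=\mathrm{KL}(WP\,\|\,WP')$ gives $I(Z;S')$. We call $\Phi$ a *Shannon objective* if every member of $\mathcal D$ has this form. Equation (1) also covers $f$-divergences, Wasserstein distances and kernel distances. The supremum allows an encoder, metric or kernel to be learned along with the skills.

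**Summary of standing assumptions.** As in [1], spaces are finite, goals are states, and the goal distribution and skill prior are uniform. We also grant exact maximization of the objective and the best goal-to-skill map.

## 4 No skill-averaged objective guarantees near-optimal goal-reaching

Our main result applies to the whole class (1).

**Theorem 4.1.** *Let $n\ge m\ge36$ and $N\ge m+3$.*

1. *For every skill-averaged objective $\Phi$, there is an environment on $\mathcal S$ in which all three formulations coincide and*
$$L^*\ge \sqrt m/64,$$
*while either every maximizer of $\Phi$ has $L<2$, or $\Phi$ is zero for all libraries.*
2. *For every Shannon objective, the same holds with*
$$L^*\ge m/(384\log m).$$

*In particular, for $n\ge 36$ the respective prices are at least $\sqrt n/128$ and $n/(768\log n)$.*

The proof is in Appendices A.1 and A.2. The environment has a single decision. Half of the time, the agent slips to a uniformly random one of $m$ goals. Two *coarse* actions lead to the pair of states that the objective most likes to distinguish. Each of $m$ *aimed* actions gives up this distinction, but raises the probability of one goal by about $\varepsilon$. Together, the aimed actions add about $\varepsilon m$ to $L$.

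Because of slipping, an aimed skill makes its goal only about $\varepsilon m$ times more likely than the mixture does. A coarse library can produce the same likelihood ratio by sending a fraction $1/(\varepsilon m)$ of its skills to one state. Convexity then bounds the benefit of aiming by about $\varepsilon^2m$ times the best coarse score. The objective therefore rejects aimed skills until $\varepsilon$ is of order $1/\sqrt m$.

### 4.1 Why the barrier matters in practice

*More skills do not remove it.* The theorem holds for every $n\ge m$. When $n\ge N$, a library could contain an optimal policy for every goal, and the maximizers still have $L<2$.

*Better optimization does not remove it.* The result concerns global maximizers, in environments where a good library is easy to find.

*Observing actions can make things worse.* Suppose $n$ actions lead to distinct absorbing states and $n$ further actions lead to one common absorbing state. The latter already maximize every $f$-information between skills and state-action trajectories, with $L=1$ and $L^*=n$.

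These facts are consistent with [1]. At constant MI, its two bounds allow performance anywhere between order $1/N$ and order $1/\log N$. Theorem 4.1 shows that every maximizer can lie at the bottom of this range while another library lies at the top.

## 5 A precise price for every $f$-information

We now fix the matched variable of Pe or ET and vary the divergence. Let $f:[0,\infty)\to[0,\infty)$ be convex with $f(1)=0$. Non-negativity costs no generality, since adding a multiple of $t-1$ leaves an $f$-divergence unchanged. With $\bar v=\frac1n\sum_zv_z$, define

$$I_f=\frac1n\sum_z\sum_{g:\bar v(g)>0}\bar v(g)\,f\!\left(\frac{v_z(g)}{\bar v(g)}\right).$$

**Theorem 5.1.** *Let*

$$M_f=\max\Big\{f(0),\ \max_{1\le t\le n}\frac{f(t)}{t^2}\Big\},\qquad R_f=\max\{t\in[1,n]:f(t)\le nM_f\}.$$

*For each of $\mathrm{Pe}(\gamma)$ and $\mathrm{ET}(K)$, the price of $I_f$ lies between $R_f/769$ and $2R_f$.*

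The proof is in Appendix A.3. The constants are absolute, so $f$ may be tuned to $n$. Since $f(\sqrt n)\le nM_f$, no tuning gives $R_f<\sqrt n$.

| Objective | Price, up to constants |
|---|---|
| Total variation, squared Hellinger, Jensen–Shannon | $n$ |
| Shannon MI | $n/\log n$ |
| $f(t)=\lvert t-1\rvert^\alpha$, fixed $\alpha\ge1$ | $n^{\max\{1/\alpha,\,1-1/\alpha\}}$ |
| $\chi^2$-information ($\alpha=2$) | $\sqrt n$ |

Below $\alpha=2$, the objective overvalues an even split of the skills into two groups. Above $\alpha=2$, it overvalues isolating a single skill.

## 6 Deterministic environments need a quadratic objective

Many benchmarks are deterministic, whereas Theorem 4.1 uses slipping. We therefore ask what can be guaranteed without it. For any formulation, define the **quadratic objective**

$$Q=\sum_g\frac{\sum_zv_z(g)^2}{\sum_zv_z(g)},\qquad 0/0:=0.$$

For Pe and ET, $Q$ is one plus the $\chi^2$-information. Equivalently, $Q=n\,\mathbb E[p(Z\mid S')]$, while $I(Z;S')=\log n+\mathbb E[\log p(Z\mid S')]$. For OW, $Q$ applies the same expression to discounted first visits.

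**Theorem 6.1.** *In every environment and formulation, every maximizer of $Q$ has $L^*/L\le\sqrt n$. If the environment is deterministic, then every maximizer satisfies:*

1. *$L=L^*$ for $\mathrm{ET}(K)$ and $\mathrm{OW}(K,1)$;*
2. *$L^*/L\le160(1+\log n)$ for $\mathrm{OW}(K,\gamma)$;*
3. *$L^*/L\le C\log n\,\log(2N)$ for $\mathrm{Pe}(\gamma)$, where $C$ is an absolute constant.*

The proof (Appendix A.4) uses the fact that deterministic paths can be spliced. An optimal path cannot collect most of its reward at states that it reaches late, since it could take a shorter route to the first of them. This lets us build a near-optimal library whose skills rarely obscure one another's goals.

Determinism does not give the Shannon objective a comparable guarantee.

**Proposition 6.2.** *For every $\gamma\in(0,1)$ there is a constant $c_\gamma$ with the following property. For every $n\ge2$ there is a deterministic tree with absorbing leaves and $n+n^{o(1)}$ states in which every maximizer of the matched Shannon objective for $\mathrm{Pe}(\gamma)$ has*

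$$L^*/L\ge n\,e^{-c_\gamma\sqrt{\log n}}.$$

The tree is a corridor with small side rooms and one large room at the end (Appendix A.5). MI favors early separation, so the side rooms absorb all but at most one of the skills.

## 7 Conclusion

Matching the behavioral variable to the formulation does not make MISL maximizers nearly optimal for goal-reaching. Within the skill-averaged class, the best possible price for Pe and ET is $\Theta(\sqrt n)$. The quadratic objective attains it, and it is near-optimal under deterministic dynamics.

Doing better in stochastic environments requires leaving the class (1), and known quantities suffice. The objective $\sum_g(\sum_zv_z(g)^\alpha)^{1/\alpha}$ lies between $L$ and $n^{1/\alpha}L$, so its price is at most $e$ when $\alpha\ge\max\{1,\log n\}$. For Pe and ET, it is a monotone function of Sibson information [12].

**Limitations.** Our bounds are worst-case statements about exact maximizers, and we have not optimized the constants. The barrier does not cover arbitrary functions of actions, or critics that give each skill its own divergence, such as the factorized critic of [8]. Each goal uses a single skill, without sequencing or fine-tuning. We do not know whether the logarithms in Theorem 6.1 are necessary.

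## A Proofs of the formal statements in the main text

### A.1 The hard environment

Let $m\le n$ and $X=\mathcal S\setminus\{s_0\}$, with $|X|\ge m+2$. Every action at $s_0$ will lead into $X$, and every state of $X$ will be absorbing. All three values then equal $\Pr(S_1=g)$, and the law of a state sequence is determined by a distribution on $X$.

Fix $G\subset X$ of size $m$, and let $u$ be uniform on $G$. We say that the outcome distribution $\frac12u+\frac12\mu$ has *profile* $\mu$. For $D\in\mathcal D$, put

$$\tilde D(\mu,\nu)=D\big(\tfrac12u+\tfrac12\mu,\ \tfrac12u+\tfrac12\nu\big).$$

This is defined for all *signed* profiles of total mass one that are at least $-u$ pointwise. It is jointly convex and vanishes on the diagonal.

Let $\Phi^*$ be the largest value of $\Phi$ when $k$ skills have profile $\delta_x$ and the rest have profile $\delta_y$, over all $k$ and all $x,y\in X$. Choose distinct states $x_0,x_1$ attaining it, and write $\delta_i=\delta_{x_i}$.

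For every $D\in\mathcal D$ and every probability distribution $\nu$ on $X$,

$$\nu(x)\ge t\ge1/n\quad\Longrightarrow\quad\tilde D(\delta_x,\nu)\le2\Phi^*/t.\tag{2}$$

Indeed, let $k=\lfloor tn\rfloor\ge tn/2$. Then $\nu$ is a mixture over $y$ of the profiles $\nu_y=\frac kn\delta_x+(1-\frac kn)\delta_y$. Each satisfies $\frac kn\tilde D(\delta_x,\nu_y)\le\Phi^*$, and convexity gives (2).

**Lemma A.1.** *Let $0<\theta\le1/24$. Suppose that*

$$\tilde D\big((1-\theta)q_0+\theta\delta_g,\ q_0\big)\le\Phi^*\tag{3}$$

*for all $D\in\mathcal D$, all $g\in G$, and all distributions $q_0$ on $\{x_0,x_1\}$. Then there is an environment with $L^*\ge\theta m/16$ in which either $\Phi\equiv0$ or every maximizer has $L<2$. In both cases the price is at least $\theta m/32$.*

*Proof.* Put $\varepsilon=\theta/8\le1/192$ and $\bar\mu=\frac12(\delta_0+\delta_1)$. There are two coarse actions, with profiles $\delta_0$ and $\delta_1$. For each $g\in G$ there is an aimed action with profile $(1-\varepsilon)\bar\mu+\varepsilon\delta_g$. Using every aimed action gives $L^*\ge\varepsilon m/2=\theta m/16$.

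Let $F$ be the maximum of $\Phi$ in this environment. By convexity it is attained by a deterministic library, so $\Phi^*\le F<\infty$. If $F=0$, a library of identical skills is a maximizer with $L=1$. Assume that $F>0$.

For a given library, let $\kappa$ be the probability of taking an aimed action, averaged over skills. If $\kappa<8/n$, then

$$L\le\tfrac12+\tfrac12(2+\varepsilon\kappa n)<2.$$

It remains to show that a library with $\kappa\ge8/n$ is not a maximizer. Fix $D\in\mathcal D$. Collecting the terms $\varepsilon\delta_g$ separately, write the mean profile as

$$q=(1-\varepsilon\kappa)q_0+\varepsilon\kappa\nu,$$

where $q_0$ is a distribution on $\{x_0,x_1\}$ and $\nu$ is a distribution on $G$. Then $r_i:=q_0(x_i)\ge\kappa(1-\varepsilon)/2\ge2/n$.

*Step 1: Split the skills.* Let $\sigma_g=(1-4\varepsilon)q_0+4\varepsilon\delta_g$. An aimed profile equals

$$\tfrac12\bar\mu+\tfrac14\sigma_g+\sum_i\Big[\tfrac14-\tfrac\varepsilon2-\big(\tfrac14-\varepsilon\big)r_i\Big]\delta_i,$$

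and all coefficients are non-negative. By convexity in the first argument, the score $\Phi_D=\frac1n\sum_zD(P_z,\bar P)$ satisfies

$$\Phi_D\le\sum_iw_i\tilde D(\delta_i,q)+\frac\kappa2\tilde D(\bar\mu,q)+\frac\kappa4\max_g\tilde D(\sigma_g,q).\tag{4}$$

Here $w_i\ge0$ is the total remaining weight on $\delta_i$. Comparing coefficients in the mean profile gives

$$w_i+\kappa/4=(1-\kappa/4)\,r_i.\tag{5}$$

*Step 2: Replace $q$ by $q_0$.* Let $q'=\frac12(q_0+\nu)$, so that $q=(1-2\varepsilon\kappa)q_0+2\varepsilon\kappa q'$. By (2), $\tilde D(\delta_i,q')\le4F/r_i$. By convexity and (5), the first two terms of (4) exceed the same terms with $q_0$ in place of $q$ by at most

$$2\varepsilon\kappa\sum_i(w_i+\kappa/4)\frac{4F}{r_i}\le16\varepsilon\kappa F.$$

For the last term, use the identity of pairs

$$(\sigma_g,q)=\tfrac12\big((1-\theta)q_0+\theta\delta_g,\,q_0\big)+\big(\tfrac12-2\varepsilon\kappa\big)(q_0,q_0)+2\varepsilon\kappa\,(q_0,q').$$

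We have $\tilde D(q_0,q')\le\sum_ir_i\tilde D(\delta_i,q')\le8F$. Together with (3), this gives $\tilde D(\sigma_g,q)\le F/2+16\varepsilon F$.

*Step 3: Compare with a coarse library.* Let $d_i=\tilde D(\delta_i,q_0)$, which is finite by (2). Put $\varphi=r_0d_0+r_1d_1$ and

$$\Gamma(s)=(1-s)d_0+sd_1-\tilde D\big((1-s)\delta_0+s\delta_1,\ q_0\big).$$

The function $\Gamma$ is concave and non-negative on $[0,1]$, so $\Gamma(s)\le2\Gamma(\frac12)$.

Some library uses only coarse actions, has mean profile $q_0$, and randomizes in at most one skill. Its score is $\varphi-\Gamma(s)/n$ for some $s$, and this is at most $F$. Hence $\varphi\le F+\frac\kappa4\Gamma(\frac12)$. By (5),

$$\sum_iw_id_i+\frac\kappa2\tilde D(\bar\mu,q_0)=\Big(1-\frac\kappa4\Big)\varphi-\frac\kappa2\Gamma(\tfrac12)\le\Big(1-\frac\kappa4\Big)F.$$

Combining the three steps,

$$\Phi_D\le\Big(1-\frac\kappa4+\frac\kappa8+20\varepsilon\kappa\Big)F\le\Big(1-\frac\kappa{48}\Big)F.$$

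Taking the supremum over $D$ gives $\Phi<F$. $\square$

### A.2 Proof of Theorem 4.1

In each part we verify (3) and apply Lemma A.1. The price bounds follow by taking $m=n$.

*1. General divergences.* Put $t=1/\sqrt m$, $\theta=t/4\le1/24$, and $\lambda=\theta/(1-t)\le t/2$. Then

$$\big((1-\theta)q_0+\theta\delta_g,\ q_0\big)=\lambda\big(\delta_g,\ (1-t)q_0+t\delta_g\big)+(1-\lambda)(\xi,\xi),$$

where

$$\xi=\frac{(1-\theta)q_0-\lambda t\,\delta_g}{1-\lambda}.$$

The signed profile $\xi$ has total mass one. It is at least $-u$, because $\lambda t/(1-\lambda)\le t^2=1/m$. Joint convexity and (2) therefore bound the left side of (3) by $2\lambda\Phi^*/t\le\Phi^*$.

*2. Shannon objectives.* Let $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use two standard inequalities (see [17]). First, $\mathsf H^2(P,P')\le\mathrm{KL}(P\|P')$. Second, if $dP/dP'\le B$, then

$$\mathrm{KL}(P\|P')\le(2+\log B)\,\mathsf H^2(P,P').$$

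Fix a channel $W$, and let $E_x$ be its output law under profile $\delta_x$. Consider $\lfloor n/2\rfloor$ skills with profile $\delta_g$ and the rest with profile $\delta_x$, and let $\bar E$ be their mean output law. Each group has weight at least $1/3$. By the triangle inequality for $\mathsf H$,

$$\Phi^*\ge\tfrac13\big[\mathsf H^2(E_g,\bar E)+\mathsf H^2(E_x,\bar E)\big]\ge\tfrac16\mathsf H^2(E_g,E_x).$$

For $g\in G$ we have $\delta_g\le mu$, so $E_g\le(m+1)E_x$. By convexity, the left side of (3) is at most

$$\theta\max_x\mathrm{KL}(E_g\|E_x)\le6\theta\big(2+\log(m+1)\big)\Phi^*.$$

This is at most $\Phi^*$ for $\theta=1/(24\log m)$. $\square$

### A.3 Proof of Theorem 5.1

Write $M=M_f$ and $R=R_f$. The function $f$ is non-increasing on $[0,1]$ and non-decreasing on $[1,\infty)$.

*Upper bound.* All ratios $v_z(g)/\bar v(g)$ lie in $[0,n]$, where $f(t)\le M(1+t^2)$. Since $Q\le L$ and $L\ge1$, every library satisfies

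$$I_f\le M(1+Q)\le2ML.$$

Keeping only the largest ratio at each $g$ and applying Jensen's inequality gives $I_f\ge f(L)/n$. Apply this to an optimal library, and apply the previous bound to a maximizer of $I_f$ with performance $L$. We obtain $f(L^*)\le2nML$. By convexity,

$$f\Big(1+\frac{L^*-1}{2L}\Big)\le nM.$$

The argument of $f$ lies in $[1,n]$, so it is at most $R$. Hence $L^*\le2RL$.

*Lower bound.* Use Appendix A.1 with $m=n$. Splitting the skills in proportions $r$ and $1-r$ between two states outside $G$ gives

$$I_f\ge\tfrac12r^2f(1/r)+r(1-r)f(0).$$

For $t\in[1,n]$, the choice $r=\lfloor n/t\rfloor/n\in[1/(2t),1/t]$ gives at least $f(t)/(8t^2)$. The choice $r=\lfloor n/2\rfloor/n$ gives at least $2f(0)/9$. Thus $\Phi^*\ge M/8$.

Take $\theta=(R-1)/(24n)$, and consider the two outcome distributions in (3). Away from $g$, their ratio lies in $[1-\theta,1]$, so these states contribute at most $\theta f(0)$. At $g$, the second distribution has mass $b\ge1/(2n)$, and the first has mass $b+a$ with $0\le a\le\theta/2$. The quantity $bf(1+a/b)$ is non-decreasing in $a$ and non-increasing in $b$. The left side of (3) is therefore at most

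$$\theta M+\frac{f(1+\theta n)}{2n}\le\frac M{24}+\frac{f(R)}{48n}\le\frac M{16}\le\Phi^*.$$

By Lemma A.1, the price is at least $\max\{1,(R-1)/768\}\ge R/769$. $\square$

### A.4 Proof of Theorem 6.1

For a nonzero vector $v\in\mathbb R_+^n$,

$$\|v\|_\infty/\sqrt n\le\|v\|_2^2/\|v\|_1\le\|v\|_\infty.$$

Hence $L/\sqrt n\le Q\le L$, which proves the first claim. Let $Q^*$ be the maximum of $Q$. Every maximizer has $L\ge Q^*$, so it suffices to bound $L^*/Q^*$.

We use two facts about a family of $k\le n$ policies. Repeating each member $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ times produces a library and reduces $Q$ by at most a factor of two. Also, Cauchy–Schwarz bounds $Q$ from below on any set $B$ of states. Together these give

$$2Q^*\ \ge\ Q(\text{family})\ \ge\ \frac{\big(\sum_{g\in B}\max_zv_z(g)\big)^2}{\sum_{g\in B}\sum_zv_z(g)}.\tag{6}$$

Now let the environment be deterministic. Every path from $s_0$ is produced by some policy. In an optimal library, assign each goal to its best skill. Then replace each skill by a path that maximizes the total value of its assigned goals. The library remains optimal, and we denote its values by $v^*_z$. For Pe, each replacement solves a discounted problem, so it may be taken stationary and deterministic [18].

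*1. Binary values.* For $\mathrm{ET}(K)$ and $\mathrm{OW}(K,1)$, all $v_z^*(g)$ lie in $\{0,1\}$. Thus $Q=L^*$ for this library. The case $\gamma=0$ of either discounted formulation is $\mathrm{ET}(1)$, so assume from now on that $0<\gamma<1$.

*2. Single visits.* Let $d(g)\ge1$ be the earliest time at which $g$ can be visited, and ignore states that cannot be visited. Let $\omega(g)=\gamma^{d(g)-1}$ for OW and $\omega(g)=(1-\gamma)\gamma^{d(g)-1}$ for Pe. We show that

$$L^\flat:=\sum_g\min\Big\{2\omega(g),\ \max_zv^*_z(g)\Big\}\le160(1+\log n)\,Q^*.\tag{7}$$

For OW we have $L^\flat=L^*$, so (7) proves part 2.

Let $B_1$ be the set of all states under consideration. For $i=1,\dots,n$, choose a path whose values $v_i$ maximize $y_i=\sum_{g\in B_i}v_i(g)$, and set

$$H_i=\{g\in B_i:v_i(g)\ge\omega(g)/2\},\qquad B_{i+1}=B_i\setminus H_i.$$

The sequence $y_i$ is non-increasing.

We claim that $\sum_{g\in H_i}v_i(g)\ge y_i/2$. Let $t$ be the first time at which path $i$ satisfies $\gamma^t<\gamma^{d(S_t)}/2$, with $t=\infty$ if there is none. All reward collected from $B_i$ before time $t$ comes from $H_i$. If $t$ is finite, replace the first $t$ steps by a shortest path to $S_t$. The new path collects at least twice the reward that the old path collected from time $t$ on. This also holds for OW, since each of those first visits moves earlier by at least $t-d(S_t)$. By maximality, the reward from time $t$ on is at most $y_i/2$, which proves the claim.

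The sets $H_i$ contribute at most $4\sum_iy_i$ to $L^\flat$. The set $B_{n+1}$ contributes at most $ny_n\le\sum_iy_i$. Choose $k\le n$ to maximize $ky_k$. Then

$$L^\flat\le5\sum_iy_i\le5(1+\log n)\,ky_k.$$

Apply (6) to the $k'\ge k/2$ paths with indices $\lceil k/2\rceil,\dots,k$, and to $B=B_{\lceil k/2\rceil}$. The sets $H_i$ are disjoint, so the numerator is at least $(k'y_k/2)^2$. The denominator is at most $k'y_{\lceil k/2\rceil}\le2k'y_k$. Hence $2Q^*\ge ky_k/16$, which proves (7).

*3. Repeated visits under Pe.* Define $h$ by $\gamma^h=1/2$. Skill $z$ follows a simple path into a cycle $C_z$ of length $\ell_z\le N$. Off this cycle, $v_z^*(g)\le\omega(g)$. On it, $v_z^*(g)\le\omega(g)/(1-\gamma^{\ell_z})$. Thus every value exceeding $2\omega(g)$ comes from a cycle with $\ell_z<h$. It remains to bound the contribution of these short cycles to $L^*$.

Let $d_z=\min_{g\in C_z}d(g)$. Group the short cycles by a power of two $\ell$ and an integer $j\ge0$ such that

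$$\ell\le\ell_z<2\ell,\qquad jh\le d_z-1<(j+1)h.$$

A skill has total value at most $2^{-j}$ on its cycle. The groups with $j\ge\log_2n$ therefore contribute at most $1\le Q^*$ altogether. There are $O(\log n\log(2N))$ other groups. We show that each contributes $O(Q^*)$.

Fix a group, and let $U$ be the union of its cycles. On $U$ we have $jh\le d(g)-1<(j+2)h$. Since $(1-\gamma^{\ell_z})/(1-\gamma)\ge\ell_z/2$, the group contributes at most

$$2^{1-j}\,|U|/\ell.\tag{8}$$

Choose a maximal collection of pairwise disjoint cycles in the group. Call them *cores*, and let $k$ be their number.

*The cores.* For each core, take a shortest path to it and then loop forever. This path has value at least $2^{-j-1}$ on its core and at most $2^{-j}$ on $U$. By (6) with $B=U$,

$$k\,2^{-j}\le8Q^*.\tag{9}$$

*Routes that avoid most of $U$.* Choose a root on each core. Every cycle in the group meets a core. Hence each $x\in U$ has a root $r(x)$ that is within $4\ell$ steps of $x$ in both directions.

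We define a route from $s_0$ to each root $r$, in increasing order of $d(r)$. Take a shortest path to $r$, and consider its states at positive times. Let $x$ be the last one that lies in $U$ and has $d(x)\le d(r)-8\ell$. If there is none, use this path as the route. Otherwise, follow the route to $r(x)$, move to $x$ in at most $4\ell$ steps, and continue along the shortest path to $r$. This is well defined because

$$d(r(x))\le d(x)+4\ell\le d(r)-4\ell.$$

Each route adds at most $12\ell$ states of $U$ to those used by earlier routes. Its delay, meaning its length minus $d(r)$, exceeds that of the route to $r(x)$ by at most $8\ell\le2[d(r)-d(r(x))]$. These bounds telescope, and $d$ varies by less than $2h$ on $U$. Every delay is therefore less than $4h$.

*A library for the group.* For each cycle $C_z$ in the group, follow the route to the root of a core that meets it. Move along that core to $C_z$, and then loop on $C_z$ forever. Each $g\in C_z$ is visited periodically from some time before $(j+8)h+1$, so its value is at least $2^{-j-9}/\ell$.

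The routes and cores together contain at most $14k\ell$ states of $U$. Any other state of $U$ is visited only by paths that loop through it. All its nonzero values are thus at least $2^{-j-9}/\ell$, and so is its term in $Q$. Hence

$$2Q^*\ge2^{-j-9}\big(|U|/\ell-14k\big).\tag{10}$$

By (9) and (10), the quantity (8) is at most $2272\,Q^*$. Summing over groups and adding (7) proves part 3. $\square$

### A.5 Proof of Proposition 6.2

Put

$$b=\big\lceil e^{2+\sqrt{\log n}}\big\rceil,\qquad T=\Big\lfloor\frac{\sqrt{\log n}}{1-\gamma}\Big\rfloor+1.$$

The corridor is $s_0=c_0\to c_1\to\dots\to c_T$. Each $c_j$ with $j<T$ also has $b$ absorbing side leaves, and $c_T$ has $n$ absorbing leaves. Sending one skill to each final leaf gives $L^*\ge n\gamma^T$.

A randomized library is a mixture of deterministic ones. MI is convex, so every deterministic library in the support of a maximizer is itself a maximizer. Since $L$ is also convex, it suffices to bound $L$ for deterministic maximizers.

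Let $k_x$ be the number of skills that visit state $x$. Each of them has the same value $w_x$ there. This value is $(1-\gamma)\gamma^{i-1}$ at $c_i$ for $i\ge1$, and $\gamma^j$ at a leaf of $c_j$. Therefore

$$I(Z;S')=\log n-\frac1n\sum_{x\ne s_0}w_x\,k_x\log k_x.$$

The increment $\Delta(k)=k\log k-(k-1)\log(k-1)$ is increasing. It satisfies $\Delta(1)=0$ and $\log k\le\Delta(k)\le1+\log k$.

Write $k_j$ for the number of skills through $c_j$, with $k_0=n$. Suppose that $k_T\ge2$. For $j<T$, divert one skill that reaches $c_T$ to the least used side leaf of $c_j$. This cannot increase MI, so

$$\sum_{i=j+1}^T(1-\gamma)\gamma^{i-1-j}\log k_i\le\Delta\big(\lfloor k_j/b\rfloor+1\big).$$

The left side is positive, which forces $k_j\ge b$. The right side is then at most $1+\log(2k_j/b)\le\log k_j-\sqrt{\log n}$.

Set $\eta_i=\log k_i-\log k_{i+1}$ for $i<T$, and $\eta_T=\log k_T$. These numbers are non-negative and sum to $\log n$. Rearranging the preceding inequality gives

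$$\sum_{i=j}^T\gamma^{i-j}\eta_i\ge\sqrt{\log n}\qquad(0\le j<T).$$

Summing over $j$ yields $T\sqrt{\log n}\le(\log n)/(1-\gamma)$, which contradicts the choice of $T$.

Hence $k_T\le1$. The corridor and the final leaves then contribute at most $1$ each to $L$, and the side leaves contribute at most $b/(1-\gamma)$. Thus

$$\frac{L^*}L\ge\frac{n\gamma^T}{2+b/(1-\gamma)}\ge n\,e^{-c_\gamma\sqrt{\log n}}.\qquad\square$$
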